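# Randomized best-partner Gauss-Seidel method for solving constrained and regularized linear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Gauss-Seidel method that samples one column, selects the partner column giving the largest decrease, and minimizes over the two coordinates. The coefficient matrix $A\in\mathbb R^{m\times n}$ has full column rank. Arbitrary separable convex penalties and bounds are allowed, together with at most one linear equation with nonzero coefficients. Under uniform sampling, the expected optimality gap contracts by the factor $1-1/((\gamma+1)n)$ per step. Here $\gamma$ is the best condition number attainable by a preconditioner built from feasible two-coordinate directions, although the method never computes one. If $A^\top A$ is an inverse M-matrix and no equation is imposed, then $\gamma=1$. Given the entries of such a matrix, ordinary, bound-constrained and lasso problems are solved to expected relative gap $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ operations, and the order $n^2$ is optimal. For every full column rank matrix, we also prove that separable convex penalties reduce the worst-case rate of the best two-coordinate step by at most a factor of five. No such bound holds for three coordinates.

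**Keywords:** randomized Gauss-Seidel; linear least squares; two-coordinate descent; separable constraints; inverse M-matrix; factor width

**Mathematics Subject Classification:** 65F10, 65F08, 90C25

## 1. Introduction

This paper concerns the problem

$$
\min_{x\in x_0+\mathcal V}\ F(x)=\frac12\|Ax-b\|_2^2+\sum_{i=1}^n\psi_i(x(i)),\tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$ has full column rank, $n\ge2$, and $x(i)$ is the $i$-th entry of $x$. Each $\psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and convex, and $F(x_0)<\infty$. The subspace $\mathcal V$ is either $\mathbb R^n$ or a hyperplane whose normal vector has no zero entry. Ordinary and nonnegative least squares, the lasso, and the dual support vector machine with a positive definite kernel are special cases. We write $G=A^\top A$, $x_*$ for the unique minimizer, and $F_*=F(x_*)$.

For ordinary least squares, Leventhal and Lewis [1] showed that sampling one column at a time gives the expected contraction factor $1-\lambda_{\min}(G)/\|A\|_F^2$. Niu and Zheng [2] made the probabilities depend on the residual in their NRGS method. Methods that update two coordinates at once were studied in [3–5].

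Our starting point is the randomized symmetric Gauss-Seidel (RSGS) method of Sha and Zhang [6]. It draws a single index $i$ and takes $n-i+1$ as its partner. For even $n\ge4$, their bound on the contraction factor after the first step is

$$
1-\frac{\lambda_{\min}(G)}{\|A\|_F^2-2\min_i\|A_i\|_2^2},\tag{1.2}
$$

where $A_i$ is the $i$-th column. This rate is of the same order as the one-column rate. We ask how much a second coordinate can gain, and how much of that gain is available when only one index is sampled.

The answer is expressed through preconditioners. Call a vector of $\mathcal V$ a *move* if it has at most two nonzero entries. A *pair preconditioner* is a finite sum

$$
L=\sum_e v_ev_e^\top,\qquad v_e\ \text{a move},\tag{1.3}
$$

such that every eigenvalue of $LG$ on $\mathcal V$ is at least $1$. Put

$$
\gamma=\inf_L\lambda_{\max}(LG).\tag{1.4}
$$

For $\mathcal V=\mathbb R^n$, the sums (1.3) are the matrices of factor width at most two [7]. They include all positive definite diagonal matrices, diagonally dominant matrices and M-matrices. We prove the following.

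- Sampling $i$ uniformly and taking its best partner gives
$$
\mathbb E[F(x_k)-F_*]\le\Big(1-\frac1{(\gamma+1)n}\Big)^k\,(F(x_0)-F_*)\tag{1.5}
$$
for all penalties $\psi_i$ (Theorem 1). If the entries of $G$ are available and two-variable subproblems take constant time, a step costs $O(n)$ operations, as in RSGS.
- Let $\rho$ be the worst-case rate of the best two-coordinate step without penalties. With any penalties, the rate is at least $\rho/5$. Moreover, $1/\rho$ equals $\inf_L\operatorname{tr}(LG)$ up to a factor $O(\log n)$ (Theorem 2).
- For $\mathcal V=\mathbb R^n$, the rate $\Omega(\rho/\log^2n)$ is attained on every matrix without searching all pairs. In the same cost model and after preprocessing, a step costs $O(n)$ operations times logarithms of $n$ and of the inverse column separation (Theorem 3).

The penalties are the main obstacle, because a nondiagonal preconditioner destroys their separability, and the moves $v_e$ of a good preconditioner may all be blocked by bounds. We show that at each iterate these moves can be recombined into unblocked ones at no loss. This property fails for three coordinates (Example 4).

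Section 2 compares these results with earlier work. Section 3 gives the method and its analysis, and Section 4 determines the optimal rate of two-coordinate methods. Examples and lower bounds appear in Section 5, and Section 6 concludes.

## 2. Related work

Rodomanov and Kropotov [5] sampled blocks in proportion to their volumes. For pairs and smooth unconstrained problems, their rate is $\lambda_n/(\lambda_2+\dots+\lambda_n)$, where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $G$. Our $\rho$ is at least the worst-case one-step rate of any sampling rule for pairs. Hence Theorem 2 carries their rate over to (1.1), up to a factor of five, for the best-pair rule. Volume sampling itself can be arbitrarily slow when $\gamma=1$ (Example 3).

Selecting a partner by curvature is established practice for support vector machines; see Fan et al. [8], Glasmachers and Igel [9], and Steinwart et al. [10]. Our selection rule is a randomized version of this idea, and the contribution here is its analysis. Global bounds for constrained two-coordinate methods were obtained by List and Simon [11], Tseng and Yun [12], Necoara and Patrascu [13], and Ramesh et al. [14]. These bounds are sublinear or depend on strong convexity in a coordinatewise norm. To our knowledge, no earlier bound gives a linear rate independent of the conditioning of inverse M-matrices.

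Jambulapati et al. [15] solve linear systems in an inverse symmetric M-matrix $G$ in time $O(n^2\operatorname{polylog}(n\kappa U/(\delta\varepsilon)))$. Here $\kappa$ bounds the condition number, $U$ is the ratio of the extreme entries of $G\mathbf 1$, and $\delta$ is the failure probability. They use semidefinite programming and also recover an approximation of $G^{-1}$, which we do not. Corollary 1 removes all logarithms of $n$, $\kappa$ and $U$, and it includes constraints and penalties.

Several ingredients of our proofs are classical. Rates obtained from stable decompositions belong to the theory of Schwarz methods [16]. Sign-compatible decompositions go back to Rockafellar [17] and are used in [11–13]. The cancellation in Lemma 1 is a Fourier–Motzkin step, and for graph Laplacians it resembles the decomposition of a flow into paths. We use it to preserve an entire preconditioner in the semidefinite order.

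## 3. The randomized best-partner Gauss-Seidel method

Write $[n]=\{1,\dots,n\}$, $\langle u,v\rangle_G=u^\top Gv$ and $\|u\|_G^2=\langle u,u\rangle_G$, and let $e_i$ be the $i$-th coordinate vector. A point $x\in x_0+\mathcal V$ is *feasible* if $F(x)<\infty$. For such a point, put $g=Gx-A^\top b$ and

$$
\ell_i(t)=-g(i)t-\psi_i(x(i)+t)+\psi_i(x(i)),\qquad \ell(d)=\sum_i\ell_i(d(i)).
$$

The decrease produced by a displacement $d$ is

$$
q(d):=F(x)-F(x+d)=\ell(d)-\tfrac12\|d\|_G^2.\tag{3.1}
$$

Each $\ell_i$ is concave and vanishes at $0$. Thus, whenever $\ell_i(t)$ is finite,

$$
\ell_i(\theta t)\ge\theta\,\ell_i(t),\qquad 0\le\theta\le1.\tag{3.2}
$$

Define

$$
\delta_{ij}(x)=\max\{q(d):d\in\mathcal V,\ \operatorname{supp}d\subseteq\{i,j\}\},\qquad \delta_i(x)=\max_{j\ne i}\delta_{ij}(x).\tag{3.3}
$$

These numbers are nonnegative. They lead to Algorithm 1.

> **Algorithm 1** Randomized best-partner Gauss-Seidel
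>
> **Input:** $G$, $A^\top b$, a feasible $x_0$, and probabilities $p_1,\dots,p_n>0$.
>
> Set $g_0=Gx_0-A^\top b$. **For** $k=0,1,2,\dots$:
> 1. Draw $i_k=i$ with probability $p_i$.
> 2. Find $j\ne i_k$ maximizing $\delta_{i_kj}(x_k)$, and the move $d$ attaining this value.
> 3. Set $x_{k+1}=x_k+d$ and $g_{k+1}=g_k+Gd$.

All operation counts refer to exact arithmetic and the following assumption.

**(C)** The entries of $G$ and $A^\top b$ are available at unit cost. Evaluating a $\psi_i$, and maximizing $q$ over the moves on one or two given coordinates, cost $O(1)$ operations.

The second part holds if each $\psi_i$ is piecewise quadratic on its domain with a bounded number of pieces. Under (C), a step takes $O(n)$ operations and $O(n)$ working memory. If only $A$ is stored, a step needs $O(1)$ products with $A$ and $A^\top$, as does evaluating the residual probabilities of RSGS.

The analysis rests on two lemmas. A decomposition $\Delta=\sum_a d_a$ is *conformal* if, for each $i$, no two of the numbers $d_a(i)$ have opposite signs. In this case

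$$
d_a(i)=\theta_{ai}\Delta(i),\qquad \theta_{ai}\ge0,\tag{3.4}
$$

where $\sum_a\theta_{ai}=1$ if $\Delta(i)\ne0$, and we set $\theta_{ai}=0$ if $\Delta(i)=0$.

**Lemma 1.** *Let $\Delta=\sum_{e=1}^N c_e$ be a sum of moves. There are numbers $\mu_{ae}\ge0$, with $\sum_{a=1}^N\mu_{ae}=1$ for each $e$, such that the vectors $d_a=\sum_e\mu_{ae}c_e$ are moves and form a conformal decomposition of $\Delta$.*

*Proof.* Start with the list $c_1,\dots,c_N$ and treat the indices $i=1,\dots,n$ in turn. Suppose that two members $c,c'$ have opposite signs at $i$, with $|c(i)|\le|c'(i)|$. Put $t=|c(i)/c'(i)|\in(0,1]$ and replace them by

$$
c+tc'\qquad\text{and}\qquad(1-t)c'.
$$

Both new vectors lie in $\mathcal V$. The first vanishes at $i$. Each of $c,c'$ has at most one nonzero entry outside $i$, so both new vectors are moves. Every member remains a nonnegative combination of the $c_e$, and the total coefficient of each $c_e$ remains $1$.

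Each replacement decreases the number of members that are nonzero at $i$. Hence finitely many replacements remove all opposite signs at $i$. Nonnegative combinations cannot create opposite signs at an index already treated. After index $n$, the decomposition is conformal. □

**Lemma 2.** *Let $x$ be feasible, and let $\Delta=x_*-x=\sum_a d_a$ be a conformal decomposition into nonzero moves. Suppose that the numbers $w_a>0$ satisfy*

$$
\sum_a\frac{\|d_a\|_G^2}{w_a}\le\|\Delta\|_G^2.\tag{3.5}
$$

*Put $\omega_a=w_a+\sum_i\theta_{ai}$. Then*

$$
F(x)-F_*\le\sum_a\omega_a\min_{i\in\operatorname{supp}d_a}\delta_i(x).\tag{3.6}
$$

*Proof.* The move $u_a=d_a/\omega_a$ has entries $(\theta_{ai}/\omega_a)\Delta(i)$, and $0\le\theta_{ai}/\omega_a\le1$. Each $\ell_i(\Delta(i))$ is finite, so (3.2) and (3.4) give

$$
\sum_a\omega_a\ell(u_a)\ge\sum_i\sum_a\theta_{ai}\ell_i(\Delta(i))=\ell(\Delta).
$$

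Since $\omega_a\ge w_a$, we obtain

$$
\sum_a\omega_aq(u_a)\ge\ell(\Delta)-\frac12\sum_a\frac{\|d_a\|_G^2}{w_a}.\tag{3.7}
$$

By (3.5), the right-hand side is at least $q(\Delta)=F(x)-F_*$. Finally, $q(u_a)\le\delta_i(x)$ for every $i\in\operatorname{supp}d_a$. □

For a pair preconditioner $L$ and a set $S\subseteq[n]$, define

$$
\tau_L(S)=\max\{\operatorname{tr}(GH):0\preceq H\preceq L,\ H\text{ vanishes outside }S\times S\}.
$$

Write $p(S)=\sum_{i\in S}p_i$.

**Theorem 1.** *Consider Problem (1.1). Let $L$ be any pair preconditioner, and put*

$$
\Gamma=\max_{\emptyset\ne S\subseteq[n]}\frac{\tau_L(S)+|S|}{p(S)}.
$$

*The iterates of Algorithm 1 satisfy*

$$
\tfrac12\,\mathbb E\|x_k-x_*\|_G^2\le\mathbb E[F(x_k)-F_*]\le\Big(1-\frac1\Gamma\Big)^k(F(x_0)-F_*).\tag{3.8}
$$

*In particular, (1.5) holds when $p_i=1/n$.*

*Proof.* The first inequality follows from the strong convexity of $F$ in the norm $\|\cdot\|_G$. For the second, fix a feasible $x\ne x_*$ and put $\Delta=x_*-x\in\mathcal V$.

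The operator $LG$ on $\mathcal V$ is self-adjoint for $\langle\cdot,\cdot\rangle_G$, with eigenvalues at least $1$. Hence $\Delta=LGy$ for some $y\in\mathcal V$, and $\phi=Gy$ satisfies

$$
L\phi=\Delta,\qquad \phi^\top\Delta=\langle y,\Delta\rangle_G\le\|\Delta\|_G^2.\tag{3.9}
$$

By (1.3), $\Delta$ is the sum of the moves $c_e=(v_e^\top\phi)v_e$. Apply Lemma 1 and discard the vectors $d_a$ that are zero. For each remaining one,

$$
\phi^\top d_a=\sum_e\mu_{ae}(v_e^\top\phi)^2>0.
$$

For every $z\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$
(z^\top d_a)^2=\Big(\sum_e\mu_{ae}(v_e^\top\phi)(v_e^\top z)\Big)^2\le(\phi^\top d_a)\sum_e\mu_{ae}(v_e^\top z)^2.
$$

Dividing by $\phi^\top d_a$ and summing over $a$, we find

$$
\sum_a\frac{d_ad_a^\top}{\phi^\top d_a}\preceq L.\tag{3.10}
$$

Set $w_a=\|d_a\|_G^2/(\phi^\top d_a)$. Then $\sum_a\|d_a\|_G^2/w_a=\phi^\top\Delta$, so (3.5) follows from (3.9).

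Fix $S\subseteq[n]$. The terms of (3.10) with $\operatorname{supp}d_a\subseteq S$ add up to a matrix $H$ admissible in the definition of $\tau_L(S)$, and their weights $w_a$ add up to $\operatorname{tr}(GH)$. For these terms, $\theta_{ai}=0$ when $i\notin S$. Therefore

$$
\sum_{a:\ \operatorname{supp}d_a\subseteq S}\omega_a\le\tau_L(S)+|S|\le\Gamma\,p(S).\tag{3.11}
$$

Apply this to the level sets $S_t=\{i:\delta_i(x)>t\}$. By Lemma 2,

$$
\begin{aligned}
F(x)-F_*&\le\sum_a\omega_a\min_{i\in\operatorname{supp}d_a}\delta_i(x)
=\int_0^\infty\sum_{a:\ \operatorname{supp}d_a\subseteq S_t}\omega_a\,dt\\
&\le\Gamma\int_0^\infty p(S_t)\,dt=\Gamma\sum_ip_i\delta_i(x).
\end{aligned}
$$

The last sum is the expected decrease of Algorithm 1 from $x$. Induction on $k$ proves (3.8).

For an admissible $H$, the matrix $AHA^\top$ has rank at most $|S|$ and norm at most $\|ALA^\top\|_2=\lambda_{\max}(LG)$. Thus $\tau_L(S)\le\lambda_{\max}(LG)|S|$. With uniform probabilities, $\Gamma\le(\lambda_{\max}(LG)+1)n$. The iterates do not depend on $L$, so taking the infimum over $L$ gives (1.5). □

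A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries, that is, a nonsingular symmetric M-matrix.

**Corollary 1.** *Let $G^{-1}$ be a Stieltjes matrix. Suppose that $\mathcal V=\mathbb R^n$, or that $\mathcal V=\mathbf 1^\perp$ and $G^{-1}\mathbf 1\ge0$. Then $\gamma=1$. For $0<\varepsilon\le1/2$, Algorithm 1 with uniform sampling reduces the expected gap by the factor $\varepsilon$ in $\lceil2n\ln(1/\varepsilon)\rceil$ steps. Under (C), this takes $O(n^2\log(1/\varepsilon))$ operations.*

*Proof.* Write $N=G^{-1}$. The inverse of a Stieltjes matrix is entrywise nonnegative, so $u=G\mathbf 1$ is positive. Comparing entries and using $Nu=\mathbf 1$ gives

$$
N=\sum_{i<j}|N_{ij}|\,u(i)u(j)\Big(\frac{e_i}{u(i)}-\frac{e_j}{u(j)}\Big)\Big(\frac{e_i}{u(i)}-\frac{e_j}{u(j)}\Big)^{\!\top}+\sum_i\frac{e_ie_i^\top}{u(i)}.
$$

In the first case we may therefore take $L=N$.

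In the second case, put $\nu=N\mathbf 1\ge0$ and $L=N-\nu\nu^\top/(\mathbf 1^\top\nu)$. This matrix has nonpositive off-diagonal entries and zero row sums. Hence $L=\sum_{i<j}|L_{ij}|(e_i-e_j)(e_i-e_j)^\top$. For $d\perp\mathbf 1$ we have $\nu^\top Gd=0$, so $LGd=d$.

In both cases $\gamma=1$, and Theorem 1 applies. □

**Remark 1.** For $\mathcal V=\mathbb R^n$, take $L=I/\lambda_{\min}(G)$ and $p_i=\|A_i\|_2^2/\|A\|_F^2$. Then $\Gamma\le2\|A\|_F^2/\lambda_{\min}(G)$, which recovers the order of (1.2). The proof concerns a single step, so the probabilities may also depend on $x_k$. An equal mixture of uniform sampling and the residual criterion of [6] retains at least half the rate in (1.5).

## 4. The optimal rate of two-coordinate methods

Define

$$
\rho=\min_{0\ne y\in\mathcal V}\ \max_{d\ne0\text{ a move}}\frac{\langle d,y\rangle_G^2}{\|d\|_G^2\,\|y\|_G^2}.\tag{4.1}
$$

The moves span $\mathcal V$, so $\rho>0$. Let $P_{ij}$ be the $G$-orthogonal projector onto the moves supported in $\{i,j\}$. Without penalties, the gap is $\frac12\|y\|_G^2$ with $y=x-x_*$, and exact minimization over $\{i,j\}$ replaces $y$ by $y-P_{ij}y$. Thus $\rho$ is the worst-case fraction of the gap removed by the best pair. The next lemma turns one-step bounds into lower bounds for whole sequences.

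**Lemma 3.** *Let $P_0,\dots,P_{k-1}$ be $G$-orthogonal projectors, and let $y_{t+1}=y_t-P_ty_t$ with $y_0\ne0$. Suppose that $\|P_ty_0\|_G^2\le\alpha\|y_0\|_G^2$ for every $t$. If $\|y_k\|_G\le\frac12\|y_0\|_G$, then $k\ge1/(4\alpha)$.*

*Proof.* Normalize $\|y_0\|_G=1$. By Pythagoras, $\sum_t\|P_ty_t\|_G^2\le1$. Hence

$$
\tfrac12\le\langle y_0,y_0-y_k\rangle_G=\sum_t\langle P_ty_0,P_ty_t\rangle_G\le\sqrt{k\alpha}.\qquad\square
$$

**Theorem 2.** *Let $A$ and $\mathcal V$ be as in (1.1).*

*(a) For all penalties $\psi_i$, every $b$ and every feasible $x$,*

$$
\max_{i\ne j}\delta_{ij}(x)\ge\frac{F(x)-F_*}{\rho^{-1}+n}\ge\frac\rho5\,(F(x)-F_*).
$$

*(b) For zero penalties and a suitable $b$, every sequence of exact two-coordinate minimizations needs at least $1/(4\rho)\ge n/16$ steps to divide the initial gap by four.*

*(c) With the infimum taken over pair preconditioners,*

$$
\frac1\rho\le\inf_L\operatorname{tr}(LG)\le\frac{4\ln n+1}{\rho}.
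$$

*Proof.* We first show that $\rho\le4/n$. No coordinate vanishes identically on $\mathcal V$. Hence there is $h_i\in\mathcal V$ with $\|h_i\|_G=1$ such that $\langle h_i,d\rangle_G$ is a fixed multiple of $d(i)$ for $d\in\mathcal V$. By averaging over signs, some sum $y=\sum_i\pm h_i$ has $\|y\|_G^2\ge n$. A move $d$ is orthogonal to all but at most two of the $h_i$, so $|\langle d,y\rangle_G|\le2\|d\|_G$. This proves the claim.

(a) Assume $\Delta=x_*-x\ne0$. The convex hull of the moves of unit norm is compact and symmetric. By (4.1), its support function on $\mathcal V$ is at least $\sqrt\rho\,\|\cdot\|_G$, so it contains the ball of radius $\sqrt\rho$ in $\mathcal V$. Thus $\Delta$ is a finite sum of moves $c_e$ with

$$
\sum_e\|c_e\|_G\le\|\Delta\|_G/\sqrt\rho.
$$

By the triangle inequality, the nonzero conformal moves $d_a$ supplied by Lemma 1 satisfy the same bound. The weights $w_a=\|d_a\|_G/(\sqrt\rho\,\|\Delta\|_G)$ then satisfy (3.5) and $\sum_aw_a\le1/\rho$. Therefore $\sum_a\omega_a\le\rho^{-1}+n\le5/\rho$, and Lemma 2 gives the result.

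(b) Let $y_0$ attain the minimum in (4.1), and take $b=A(x_0-y_0)$. Apply Lemma 3 with $\alpha=\rho$.

(c) For this $y_0$ and any pair preconditioner,

$$
\|y_0\|_G^2\le\langle y_0,LGy_0\rangle_G=\sum_e\langle v_e,y_0\rangle_G^2\le\rho\operatorname{tr}(LG)\,\|y_0\|_G^2.
$$

This is the left inequality.

For the right one, let $\mathcal H$ be the convex hull of the matrices $dd^\top$ over moves of unit norm. Let $\mathcal X$ be the convex hull of the matrices $yy^\top$ over all $y\in\mathcal V$ of unit norm. By the minimax theorem,

$$
\sigma:=\max_{H\in\mathcal H}\min_{X\in\mathcal X}\operatorname{tr}(GHGX)=\min_{X\in\mathcal X}\max_{H\in\mathcal H}\operatorname{tr}(GHGX).
$$

Let $y$ be a centered Gaussian vector whose covariance is an optimal $X$. Then $\mathbb E\|y\|_G^2=1$, and $\mathbb E\langle d,y\rangle_G^2\le\sigma$ for each unit move $d$. Every $P_{ij}$ has rank at most two, so $\mathbb P(\|P_{ij}y\|_G^2>\sigma t)\le e^{-t/2}$. Consequently,

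$$
\rho\le\mathbb E\max_{i<j}\|P_{ij}y\|_G^2\le\sigma\int_0^\infty\min\Big\{1,\frac{n^2}2e^{-t/2}\Big\}dt\le(4\ln n+1)\,\sigma.
$$

For an optimal $H$, the smallest eigenvalue of $HG$ on $\mathcal V$ is $\sigma$. Thus $L=H/\sigma$ is a pair preconditioner with $\operatorname{tr}(LG)=1/\sigma$. □

**Remark 2.** For each matrix, the worst-case number of exact pair steps needed to divide the gap by four is therefore $\Theta(1/\rho)$, whether or not penalties are allowed. Part (c) shows that a pair preconditioner of small trace is also necessary for fast convergence. When $\gamma=O(1)$, Algorithm 1 matches the lower bound in (b) up to a constant.

A direct search for the best pair costs $O(n^2)$ operations. For $\mathcal V=\mathbb R^n$, an approximate search is much cheaper. Consider the $2n$ points

$$
\mathcal U=\{\pm e_i/\|A_i\|_2:i\in[n]\}
$$

with distance $\|u-v\|_G$. Let $\vartheta\in(0,\sqrt2]$ be the smallest distance between two of them. Fix an integer $h\ge1$ and put $s=2h-1$.

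The distance oracle of Thorup and Zwick [18] provides, in expected time $O(hn^2)$, sets $B(u)\subseteq\mathcal U$ of total size $O(hn^{1+1/h})$ with the following property. For all $u,v\in\mathcal U$, some $z\in B(u)\cap B(v)$ satisfies

$$
\|u-z\|_G+\|v-z\|_G\le s\,\|u-v\|_G.\tag{4.2}
$$

In their terminology, $B(u)$ is the bunch of $u$ together with its pivots.

> **Algorithm 2** One step with approximate pair search
>
> 1. Compute the best one-coordinate decrease $\delta^{(1)}=\max_{u\in\mathcal U,\,t\ge0}q(tu)$. Stop if it is zero. Otherwise put $t_0=\sqrt{2\delta^{(1)}}$.
> 2. Maximize
> $$\Phi=\big[\ell(tu)-t^2\|u-z\|_G^2\big]+\big[\ell(-tv)-t^2\|v-z\|_G^2\big]$$
> over $u,v\in\mathcal U$, $z\in B(u)\cap B(v)$, and $t=2^rt_0$ with $r\in\mathbb Z$ and $1\le2^r\le4/\vartheta^2$.
> 3. Take the better of the best one-coordinate step and exact minimization over the coordinates of $u$ and $v$.

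**Theorem 3.** *Let $\mathcal V=\mathbb R^n$. For every instance of (1.1), a step of Algorithm 2 multiplies the gap by at most $1-\rho/(160s^2)$. Under (C), with the gradient maintained as in Algorithm 1, it costs $O(hn^{1+1/h}\log(2/\vartheta))$ operations. For $h=\lceil\log_2n\rceil$, the rate is $\Omega(\rho/\log^2n)$ and the cost is $O(n\log n\log(2/\vartheta))$.*

*Proof.* For fixed $t$ and $z$, the two brackets in $\Phi$ are maximized separately. This gives the cost. If $\delta^{(1)}=0$, then $\ell(tu)\le t^2/2$ for all $t\ge0$ and $u\in\mathcal U$. Letting $\theta\to0$ in (3.2) shows that $\ell\le0$, so $x=x_*$.

Now let $\delta^{(1)}>0$, and let $d$ be a best move, with $\delta=q(d)$. By Theorem 2(a), it suffices to obtain a decrease of $\delta/(32s^2)$. We may therefore assume

$$
\delta^{(1)}<\delta/(32s^2).\tag{4.3}
$$

Then $d$ has two nonzero entries. Write $d=\alpha u-\beta v$, where $\alpha\ge\beta>0$ and $u,v\in\mathcal U$ lie on different coordinates. Put $d'=\beta(u-v)$ and $d''=(\alpha-\beta)u$. We have

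$$
\|d\|_G^2=(\alpha-\beta)^2+\alpha\beta\|u-v\|_G^2\ge\|d''\|_G^2+\|d'\|_G^2,
$$

and $\ell(d)\le\ell(d')+\ell(d'')$ by (3.2). Hence $q(d')\ge\delta-\delta^{(1)}\ge\delta/2$.

Choose $z$ as in (4.2), and choose $t=2^rt_0$ with $r\in\mathbb Z$ and $\beta/(4s^2)<t\le\beta/(2s^2)$. By (3.2) and (4.3),

$$
\Phi\ge\frac t\beta\,\ell(d')-t^2s^2\|u-v\|_G^2\ge\frac t\beta\,q(d')\ge\frac\delta{8s^2}>4\delta^{(1)}.\tag{4.4}
$$

We check that this $t$ is among the values searched. Since $\Phi\le2\delta^{(1)}+t^2$, (4.4) gives $t>t_0$, and hence $\beta>t_0$. By (3.2),

$$
\ell(\beta u)\le\frac\beta{t_0}\,\ell(t_0u)\le\frac\beta{t_0}\Big(\delta^{(1)}+\frac{t_0^2}2\Big)=\beta t_0.
$$

The same bound holds for $\ell(-\beta v)$. Thus $0<q(d')\le2\beta t_0-\beta^2\vartheta^2/2$, and $t\le\beta<4t_0/\vartheta^2$.

It follows that the maximum in Step 2 is at least $\delta/(8s^2)>4\delta^{(1)}$. Every candidate in that step satisfies

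$$
\Phi\le\ell(tu)+\ell(-tv)-\tfrac12t^2\|u-v\|_G^2.
$$

The right-hand side is at most $0$ if $v=u$, by concavity, and at most $2\delta^{(1)}$ if $v=-u$. The maximizer therefore uses two different coordinates, and for it the right-hand side equals $q(t(u-v))$. Step 3 decreases $F$ by at least $\delta/(8s^2)$. □

## 5. Examples

The examples are analytical, and no numerical experiments are reported. Where only $G$ is specified, take $A=G^{1/2}$. Unless stated otherwise, $\mathcal V=\mathbb R^n$.

**Example 1 (matrices with small $\gamma$).** Let $N$ be a Stieltjes matrix and let $0<\alpha\le1$. Write $N=\lambda_{\max}(N)(I-Q)$, so that $Q$ is entrywise nonnegative. The binomial series shows that $N^\alpha$ is a Stieltjes matrix. Schur complements preserve this class, so every principal submatrix $M$ of $N^{-\alpha}$ has a Stieltjes inverse. Consequently,

$$
M\preceq G\preceq CM\quad\Longrightarrow\quad\gamma\le C.
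$$

This covers the Green's matrices of grounded weighted graphs and their fractional powers, restricted to arbitrary vertex sets.

If $N$ is a graph Laplacian plus a positive diagonal matrix, its Schur complements also have nonnegative row sums. After the labels are absorbed into the variables, the dual support vector machine with kernel $N^{-1}$ has box constraints and $\mathcal V=\mathbf 1^\perp$. Corollary 1 solves it in $\lceil2n\ln(1/\varepsilon)\rceil$ steps, whatever the graph, the labels and the regularization parameter.

**Example 2 (a fixed pairing is insufficient).** Let $n\ge4$ and $G=\mathbf 1\mathbf 1^\top+\eta I$ with $\eta>0$. Its inverse is a Stieltjes matrix, so $\gamma=1$. Take zero penalties and the initial error $y_0=e_1+e_n-e_2-e_{n-1}$. Then $Gy_0=\eta y_0$ and $\|y_0\|_G^2=4\eta$.

The projection of $y_0$ onto any single coordinate, or any pair $\{i,n-i+1\}$, has squared norm at most $\eta^2$. By Lemma 3, NRGS and RSGS need at least $1/\eta$ steps to halve the error, on every run. By symmetry, every other fixed pairing has an equally bad starting point. Algorithm 1 divides the expected gap by four within $3n$ steps.

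**Example 3 (the order $n^2$ is necessary).** For $n\ge3$, $0<\eta<1$ and a pair $\{i,j\}$, let

$$
G=I+(1-\eta)(e_ie_j^\top+e_je_i^\top).
$$

Again $G^{-1}$ is a Stieltjes matrix. The vector $v=(e_i-e_j)/\sqrt2$ has eigenvalue $\eta$, and the other eigenvalues lie in $[1,2]$. Take zero penalties, $x_0=0$ and $A^\top b=(1,2,\dots,n)^\top$. Put $\xi=(i-j)/\sqrt2$. For fixed $n$ and $\eta\to0$,

$$
x_*=\frac\xi\eta\,v+O(1),\qquad\|x_*\|_G^2=\frac{\xi^2}\eta+O(1).
$$

Suppose that $\|x-x_*\|_G\le\frac12\|x_*\|_G$. The component of $x$ along $v$ then has magnitude at least $(\frac12-o(1))|\xi|/\eta$, while its orthogonal component is $O(\eta^{-1/2})$. For small $\eta$, the two entries of $x$ of largest magnitude reveal $\{i,j\}$.

If the pair is uniformly random, an algorithm that reads $R$ entries of $G$ identifies it with probability at most $(R+1)/\binom n2$. Thus any randomized algorithm that accesses $G$ by entries needs $\Omega(n^2)$ of them to reach this accuracy with probability $2/3$. At constant accuracy, Corollary 1 is optimal in this model.

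The same matrix separates Algorithm 1 from standard sampling rules for pairs. From the initial error $v$, every pair other than $\{i,j\}$ satisfies the hypothesis of Lemma 3 with $\alpha=\eta/2$. Uniform sampling selects $\{i,j\}$ with probability $1/\binom n2$, and volume sampling does so with probability at most $2\eta$.

**Example 4 (three coordinates behave differently).** Let $r\ge4$ and $n=2r-1$. Define

$$
v_1=e_1+e_{r+1},\qquad v_a=e_a+e_{r+a}-e_{r+a-1}\quad(1<a<r),\qquad v_r=e_r-e_{2r-1},
$$

and let $G^{-1}=I+K\sum_av_av_a^\top$ with $K>0$. This is a sum of matrices $vv^\top$ in which each $v$ has at most three nonzero entries. For these vectors, $\sum_v\langle v,y\rangle_G^2=\|y\|_G^2$ and $\sum_v\|v\|_G^2=n$. Without penalties, the best triple therefore removes at least the fraction $1/n$ of the gap, for every $K$.

Now use the penalties to fix the last $r-1$ coordinates at zero. Take the initial error $y_0=\sum_av_a=e_1+\dots+e_r$. Let $W=\operatorname{span}\{v_a\}$, and let $\Pi$ be the Euclidean projector onto $W^\perp$, so that $G\succeq\Pi$. The only vectors of $W$ supported in $[r]$ are the multiples of $y_0$. Hence there is $\sigma>0$, independent of $K$, such that $G_{SS}\succeq\Pi_{SS}\succeq\sigma I$ for every nonempty proper subset $S$ of $[r]$.

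The subspace $W$ is invariant under $G$. The Gram matrix of the $v_a$ is at least $I$, so the eigenvalues of $G$ on $W$ are at most $1/(1+K)$. The $G$-orthogonal projector $P_S$ onto the coordinates in $S$ thus satisfies

$$
\|P_Sy_0\|_G^2=(Gy_0)_S^\top G_{SS}^{-1}(Gy_0)_S\le\frac{\|Gy_0\|_2^2}\sigma\le\frac{\|y_0\|_G^2}{\sigma(1+K)}.
$$

By Lemma 3, halving the error takes at least $\sigma(1+K)/4$ exact steps, even with blocks of $r-1$ coordinates. This number is unbounded as $K\to\infty$. Hence Theorem 2(a) has no analogue for triples, even with a constant depending on $n$.

## 6. Conclusions

For full column rank problems of the form (1.1), one uniformly sampled index and its best partner give the rate $1/((\gamma+1)n)$, where $\gamma$ is the condition number under the best pair preconditioner. The bound holds for all separable convex penalties. Under (C), it gives an $O(n^2\log(1/\varepsilon))$ solver for the inverse M-matrix problems of Corollary 1. More generally, penalties reduce the worst-case rate of the best pair by at most a factor of five, whereas the loss for triples is unbounded. We do not know whether momentum can replace $\gamma$ by $\sqrt\gamma$ in the penalized problem without knowledge of the preconditioner.
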